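\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ib}{\mathbf{i}}
\newcommand{\tp}{{\mathsf T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\bf The exact worst-case rate of the moment-SOS hierarchy for the order 2 quantum Wasserstein distance in dimension at least five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chhatoi and Magron approximate the squared order $2$ quantum Wasserstein distance by a moment-sums of squares hierarchy, and ask whether the convergence rate $O(1/t^2)$ can be improved. We show that in every fixed dimension $n\ge5$ the error at order $t$, maximized over all pairs of states, is $\Theta(1/t^4)$. The lower bound comes from an explicit family of $5\times5$ dual solutions. The upper bound is deduced from a recent degree bound on the hypercube, and covers singular states. We also construct one pair of singular states in dimension $13$ whose error is at least $c/t^8$ at every order. For this pair, convergence is neither finite nor faster than polynomial.
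\end{abstract}

\section{Introduction}

Wasserstein distances compare probability measures through the cost of moving one onto the other, and several extensions to density matrices are now available; see \cite{Bea25} for a survey. Beatty and Stilck Fran\c{c}a \cite{BF26} minimize an average cost over joint decompositions of two states into pure states. For the squared Frobenius cost one obtains the order $2$ quantum Wasserstein distance $W_2$. T\'oth and Pitrik \cite{TP25} relate it to the separable SWAP fidelity, and Miller \cite{Mil26} has proved that it is a metric.

Chhatoi and Magron \cite{CM25} write $W_2^2$ as a Generalized Moment Problem on a product of two spheres, and prove that the moment-sums of squares (moment-SOS) hierarchy \cite{Las01} converges to it. In their qubit experiments the lowest order appears to be exact. Magron \cite{Mag25} obtains the rate $O(1/t^2)$ with the kernels of \cite{FF21}. The perspectives of \cite{CM25} include improving this rate, and extracting optimal plans by detecting finite convergence.

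For general polynomial optimization, the first lower bounds on the error are due to Stengle \cite{Ste96} and to Baldi and Slot \cite{BS24}. More recently, Blomenhofer et al.\ \cite{BGH26} have announced, with Lean certificates, the optimal worst-case rate $\Theta(1/t^4)$ under a constraint qualification; see also \cite{BKS26} for the sphere. The hard objectives on the sphere are built from the Choi--Lam form \cite{CL77}. They exploit a classical obstruction: at a zero of a sum of squares, the lowest order form must itself be a sum of squares \cite{Sch00}.

These results do not determine the rate for $W_2$. The lower bounds choose the objective freely, whereas here the cost is fixed and only the two marginals vary. On the dual side, the quartic part of the polynomial to be certified is always $-|x^*y|^2$. The upper bounds depend on the size of that polynomial, and the bound on dual solutions in \cite{CM25} degenerates as the states become singular. We are not aware of any earlier lower bound on the rate of this hierarchy in the literature.

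\paragraph{Outline and contributions.}
Section~\ref{sec:prelim} recalls the hierarchy and defines its worst-case error $E_t(n)$ at order $t$ in dimension $n$. Sections~\ref{sec:rescale} and~\ref{sec:blocks} provide two tools: a rescaling lemma for sums of squares, and a way to assemble dual feasible solutions from small blocks. We use them in Section~\ref{sec:lower} to prove that
\[
E_t(n)\ge c/t^4\qquad\text{for all } n\ge5,\ t\ge2 .
\]
The hard states in this bound may depend on $t$. Section~\ref{sec:upper} gives the matching estimate $E_t(n)\le C_n/t^4$, and is the only place where \cite{BGH26} is used. In Section~\ref{sec:fixed} we exhibit a fixed pair of states in dimension $13$, of ranks $8$ and $6$, with error at least $c/t^8$ for all $t\ge 2$. Section~\ref{sec:persp} discusses consequences and the remaining cases.

\section{Preliminaries and problem statement}\label{sec:prelim}

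\subsection{Preliminaries on sums of squares}

Let $\X=\{(x,y)\in\C^k\times\C^l:\|x\|=\|y\|=1\}$, and let $\X_\R$ be its subset of real vectors. We identify polynomials that agree on $\X$. Let $\cQ_{2t}$ be the cone of sums of squares of real polynomials of degree at most $t$ in the real and imaginary parts of $x$ and $y$. This is the truncated quadratic module of \cite{CM25}, because a polynomial of degree at most $2t$ vanishing on $\X$ is a combination of $1-\|x\|^2$ and $1-\|y\|^2$ with multipliers of degree at most $2t-2$. One has $\cQ_{2t}\cQ_{2t'}\subseteq\cQ_{2t+2t'}$, and $1$ is an interior point of $\cQ_{2t}$. Put
\[
\eps_t(p):=\inf\{\eps\ge0: p+\eps\in\cQ_{2t}\}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. Matrix norms are operator norms.

\begin{theorem}[{\cite[Theorem 2.10]{BGH26}}]\label{thm:cube}
For all $N,d$ there are $C_{N,d}$ and $m_{N,d}$ with the following property. Let $q\in\R[w_1,\dots,w_N]$ have degree at most $d$ and be nonnegative on $[-1,1]^N$. If $m\ge m_{N,d}$ and $\eps>C_{N,d}\,m^{-4}\max_{[-1,1]^N}q$, then
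\[
q+\eps=\sigma_0+\sum_i(1-w_i^2)\sigma_i,
\]
where the $\sigma_i$ are sums of squares and each term has degree at most $2m$.
\end{theorem}

\subsection{The distance and its relaxations}

Let $\cD(\C^n)$ be the set of positive semidefinite $n\times n$ matrices of trace one. A \emph{transport plan} between $\rho\in\cD(\C^k)$ and $\nu\in\cD(\C^l)$ is a finitely supported probability measure $\pi$ on $\X$ with $\int xx^*\,d\pi=\rho$ and $\int yy^*\,d\pi=\nu$. For a nonzero real $k\times l$ matrix $T$ and $t\ge2$, define
\[
G(\rho,\nu):=\max_\pi\int|x^*Ty|^2\,d\pi,\qquad
G_t(\rho,\nu):=\max_L L(|x^*Ty|^2).
\]
Here $L$ ranges over the Hermitian linear functionals on polynomials of degree at most $2t$ that are nonnegative on $\cQ_{2t}$ and satisfy $L(xx^*)=\rho$, $L(yy^*)=\nu$.

The squared Frobenius norm of $xx^*-yy^*$ equals $2-2|x^*y|^2$ on $\X$. Thus for $k=l=n$ and $T=I$, the squared distance and its relaxation of order $t$ are
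\[
W_2^2(\rho,\nu)=2-2G(\rho,\nu),\qquad W_2^2(\rho,\nu)_t=2-2G_t(\rho,\nu).
\]
We study
\[
e_t(\rho,\nu):=W_2^2(\rho,\nu)-W_2^2(\rho,\nu)_t,\qquad
E_t(n):=\sup_{\rho,\nu\in\cD(\C^n)}e_t(\rho,\nu).
\]
General matrices $T$ serve only to build examples.

For Hermitian $A,B$, let $p_{A,B}:=x^*Ax+y^*By-|x^*Ty|^2$. As in \cite{CM25}, there is no duality gap:
\begin{equation}\label{eq:dual}
G=\inf_{p_{A,B}\ge0\text{ on }\X}\big(\Tr A\rho+\Tr B\nu\big),\qquad
G_t=\inf_{p_{A,B}\in\cQ_{2t}}\big(\Tr A\rho+\Tr B\nu\big).
\end{equation}
Indeed, taking for $A$ a large multiple of $I$ gives a Slater point of both programs. In particular $W_2^2$ is lower semicontinuous and its relaxations are convex. Mixing both states with a small multiple of $I/n$ then shows that $E_t(n)$ is also the supremum over positive definite pairs.

\begin{lemma}\label{lem:reduce}
Let $n\ge k+\rank(\|T\|^2I-T^\tp T)$.
\begin{itemize}
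\item[(i)] There are real isometries $U:\C^k\to\C^n$ and $V:\C^l\to\C^n$ such that, for all $\rho,\nu,t$,
\[
e_t(U\rho U^*,V\nu V^*)\ge2\|T\|^{-2}\big(G_t(\rho,\nu)-G(\rho,\nu)\big).
\]
\item[(ii)] If $p_{A,B}\ge0$ on $\X$, then $E_t(n)\ge2\|T\|^{-2}\eps_t(p_{A,B})$.
\item[(iii)] For $T=I_n$, one has $E_t(n)=2\sup\{\eps_t(p_{A,B}):p_{A,B}\ge0\text{ on }\X\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose a real matrix $S$ with $n-k$ rows and $S^\tp S=I-T^\tp T/\|T\|^2$. Put $Ux=(x,0)$ and $Vy=(Ty/\|T\|,Sy)$, so that $U^*V=T/\|T\|$. Every plan between the embedded states is supported on the ranges of $U$ and $V$. Hence their squared distance is $2-2\|T\|^{-2}G$. Every functional feasible for $G_t$ pushes forward under $(U,V)$, so their relaxed value is at most $2-2\|T\|^{-2}G_t$.

(ii) Assume $\eps:=\eps_t(p_{A,B})>0$. Separation gives $L\ge0$ on $\cQ_{2t}$ with $L(1)=1$ and $L(p_{A,B})=-\eps$. For the states $\rho=L(xx^*)$ and $\nu=L(yy^*)$ we get $G_t\ge\Tr A\rho+\Tr B\nu+\eps\ge G+\eps$. Now apply (i).

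(iii) Combine (ii) with \eqref{eq:dual} and $p_{A,B}+\eps=p_{A+\eps I,B}$.
\end{proof}

\begin{remark}
The cost is described in \cite{CM25} as the squared Frobenius norm, and we follow that description. The formula displayed there contains an entrywise conjugate and expands to $|x^\tp x|^2+|y^\tp y|^2-2|x^\tp y|^2$, which agrees with it on real vectors. Our two lower bounds also hold for this variant, in twice the dimension. Indeed, at $x=(x',\ib x')/\sqrt2$ and $y=(\overline{y'},-\ib\overline{y'})/\sqrt2$ it equals $-2|x'^*y'|^2$, and the argument of Lemma~\ref{lem:reduce}(i) applies.
\end{remark}

\section{Main results}

\subsection{A rescaling lemma}\label{sec:rescale}

The next lemma says that at scales much smaller than $1/t$, a small element of $\cQ_{2t}$ looks like a sum of squares of bounded degree. Given positive integer weights $d_1,\dots,d_m$, write $\lambda\cdot w:=(\lambda^{d_1}w_1,\dots,\lambda^{d_m}w_m)$.

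\begin{lemma}\label{lem:rescale}
Let $k,l\ge2$, and let $\Phi(h,w)$ be a real analytic map from a neighborhood of $0\in\R\times\R^m$ to $\X_\R$. Let $q_j\in\cQ_{2t_j}$ be uniformly bounded on $\X_\R$, where $t_j\ge1$, and let $h_j>0$ satisfy $t_jh_j\to0$. Let $d\ge1$ be an integer. Assume that for each $w\in\R^m$:
\begin{itemize}
\item[(a)] there are $C,r>0$ such that $q_j(\Phi(h_j,\lambda\cdot w))\le C(h_j+|\lambda|)^{2d}$ for all $\lambda\in[-r,r]$ and all large $j$;
\item[(b)] $h_j^{-2d}q_j(\Phi(h_j,h_j\cdot w))$ converges to a limit $P(w)$.
\end{itemize}
Then $P$ is a sum of squares of polynomials of degree at most $d$.
\end{lemma}

\begin{proof}
Write $q_j=\|V_j\|^2$ on $\X_\R$, where $V_j$ is a vector of real polynomials of degree at most $t_j$. Choose spherical coordinates $S:\R^{k+l-2}\to\X_\R$ that are regular at $0$, with $S(0)=\Phi(0,0)$. Near the origin, $\Phi=S\circ\Theta$ with $\Theta$ real analytic. The map $V_j\circ S$ is a trigonometric polynomial of degree at most $t_j$ in each angle. The maximum principle, applied in one angle at a time, gives
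\[
\|V_j(S(\theta))\|\le Ce^{t_j\|\im\theta\|_1}\qquad\text{for all complex }\theta .
\]

Fix $w$. The constants below may depend on $w$ but not on $j$. After decreasing $r$, the function $F_j(\lambda):=V_j(S(\Theta(h_j,\lambda\cdot w)))$ is holomorphic near the disc $|\lambda|\le r$ for large $j$. Since $\Theta$ is real for real $\lambda$, there is $\gamma>0$ with $\|F_j(\lambda)\|\le Ce^{\gamma t_j|\im\lambda|}$ on this disc. Consider
\[
e^{\ib\gamma t_j\lambda}\,(\lambda+\ib h_j)^{-d}\,F_j(\lambda)
\]
on the upper half-disc. Its norm is at most $C$ on the diameter by (a), and on the arc because $|\lambda+\ib h_j|\ge r$ there. The maximum principle and complex conjugation yield
\[
\|F_j(\lambda)\|\le Ce^{\gamma t_j|\im\lambda|}(h_j+|\lambda|)^d\qquad(|\lambda|\le r).
\]
Hence $\|F_j\|\le Ct_j^{-d}$ on the circle $|\lambda|=r/t_j$. By Cauchy's estimates, $F_j(h_j)$ differs from the value at $h_j$ of the degree $d$ Taylor polynomial of $F_j$ by at most
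\[
Ct_j^{-d}\sum_{i>d}(t_jh_j/r)^i=o(h_j^d).
\]
As a function of $w$, that value has the form $h_j^d\,\Pi_j(w)$, where $\Pi_j$ is a vector of real polynomials of degree at most $d$. By (b), $\|\Pi_j(w)\|^2\to P(w)$ for every $w$. Pointwise convergence of polynomials of bounded degree implies convergence of their coefficients, and the cone of sums of squares of degree at most $2d$ is closed.
\end{proof}

We shall choose the scale as follows. If $\eps_j>0$ and $t_j^{2d}\eps_j\to0$, then
\begin{equation}\label{eq:scale}
h_j:=\big(\eps_j^{1/(2d)}/t_j\big)^{1/2}\quad\text{satisfies}\quad t_jh_j\to0\quad\text{and}\quad\eps_j=o(h_j^{2d}).
\end{equation}

\subsection{Dual feasible solutions from blocks}\label{sec:blocks}

A \emph{block} is a triple $(A,B,T)$ of real matrices with $A,B$ symmetric. For a real vector $z=(x,y)$ and $s\in\R$, put
\begin{gather*}
Q_s(z):=x^\tp Ax+y^\tp By-2s\,x^\tp Ty+\tfrac12s^2\|z\|^2,\\
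\dot Q_s:=\partial_sQ_s,\qquad J(z):=\|x\|^2-\|y\|^2 .
\end{gather*}
A real number $\delta$ is \emph{admissible at $s$} if $Q_s+\frac\delta2J$ is positive semidefinite. (For $T=I$ and $s=1$, a pencil of this kind is used in \cite{Mil26}.) The admissible numbers form an interval. The three forms add up under direct sums of blocks, so a number is admissible for a direct sum if it is admissible for each summand. When $z\neq0$ and $J(z)=0$, we write $\hat z:=z/\|x\|\in\X_\R$.

\begin{lemma}\label{lem:pencil}
If every $s\in[0,\|T\|]$ has an admissible number, then $p_{A,B}\ge0$ on $\X$. Moreover, for any block, any $z\ne0$ with $J(z)=0$ and any $s$,
\begin{equation}\label{eq:pQ}
p_{A,B}(\hat z)=\frac{Q_s(z)}{\|x\|^2}-\frac{\dot Q_s(z)^2}{4\|x\|^4}.
\end{equation}
\end{lemma}

\begin{proof}
Given $(x,y)\in\X$, multiply $y$ by a phase so that $s:=x^*Ty\ge0$. Then $p_{A,B}(x,y)$ is the value at $(x,y)$ of the Hermitian extension of $Q_s+\frac\delta2J$, for any $\delta$. This proves the first claim. On $\X_\R$ one has $Q_s=p_{A,B}+(s-x^\tp Ty)^2$ and $\dot Q_s=2(s-x^\tp Ty)$, which gives \eqref{eq:pQ}.
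\end{proof}

We use three kinds of blocks. For $R>0$, let $\phi_R(v):=\sqrt{v^2+R^2}-R$.

\paragraph{Square blocks $\mathsf M(N)$.}
For a real square matrix $N$, take $T=(N+N^\tp)/2$ and $A=B=N^\tp N/2$. In the coordinates $x=\xi+\eta$, $y=\xi-\eta$,
\begin{equation}\label{eq:M}
Q_s=\|(sI-N)\xi\|^2+\|(sI+N)\eta\|^2,\qquad J=4\,\xi^\tp\eta .
\end{equation}

\paragraph{Scalar blocks $\mathsf H(u_1,\delta_1,R)$.}
For $R>0$ and $\Lambda:=\sqrt{u_1^2+R^2}$, take $A=(\Lambda-\delta_1)/2$, $B=(\Lambda+\delta_1)/2$ and $T=\sqrt{(\Lambda+u_1)/2}$. With $M:=\Lambda+s^2$,
\[
2Q_s+\delta J=(M+\delta-\delta_1)x^2+(M-\delta+\delta_1)y^2-4sTxy .
\]
Since $M^2-4s^2T^2=(s^2-u_1)^2+R^2$, the number $\delta$ is admissible exactly when
\begin{equation}\label{eq:H}
|\delta-\delta_1|\le\varrho:=\sqrt{(s^2-u_1)^2+R^2}.
\end{equation}
For $s\ge0$ and $\delta=\delta_1\pm\varrho$, the form vanishes at $(\sqrt{M\mp\varrho},\sqrt{M\pm\varrho})$.

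\paragraph{Crossing blocks $\mathsf S(r)$.}
These are needed only in Section~\ref{sec:fixed}. Here $x\in\R^2$, $y\in\R$, $r>0$, and
\[
T=(\sqrt3,\sqrt r)^\tp,\qquad A=TT^\tp+\diag(0,r)-\tfrac32I,\qquad B=\tfrac32 .
\]
With $v:=s^2-3$, $a:=(v+\delta)/2$ and $b:=(v-\delta)/2$, one has
\[
Q_s+\tfrac\delta2J=(\sqrt3x_1+\sqrt rx_2-sy)^2+rx_2^2+a(x_1^2+x_2^2-y^2).
\]
We claim that
\begin{equation}\label{eq:S}
\text{every $\delta$ between $-v$ and $\phi_{2r}(v)$ is admissible.}
\end{equation}
For $\delta=-v$ this is clear, as $a=0$. For $\delta=\phi_{2r}(v)$ one has $ab=r(a-b)$ and $a>-r$. The gradient of the form then vanishes at
\[
\zeta_r(s):=\big((\sqrt3,\ b/\sqrt r),\ s\big),
\]
where the expression inside the square equals $-a$. On the complementary plane $x_1=0$, the form has a diagonal entry $2r+a>0$ and determinant $3(r+a)>0$. This proves \eqref{eq:S}. Keeping $\delta=\phi_{2r}(v)=v^2/(4r)+O(v^4)$, we obtain as $s\to\sqrt3$
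\begin{equation}\label{eq:Sexp}
\begin{gathered}
J(\zeta_r)=\frac{b^2}r-v=-v+O(v^2),\qquad
\dot Q_s(\zeta_r)=s\Big(\delta+\frac{b^2}r\Big)=O(v^2),\\
Q_s(\zeta_r)=-\frac\delta2J(\zeta_r)=\frac{v^3}{8r}+O(v^4).
\end{gathered}
\end{equation}

\subsection{A lower bound in dimension five}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that $E_t(n)\ge c/t^4$ for all $n\ge5$ and $t\ge2$.
\end{theorem}

In the construction, two scalar blocks force $\delta$ to change sign on an interval of length $2h$. A square block makes the polynomial so flat on that interval that, in the limit, a sum of squares can only use a constant $\delta$.

\begin{proof}
\emph{Step 1: the blocks.} Let
\[
N:=\begin{pmatrix}1&\alpha&0\\-\alpha&1&\beta\\0&-\beta&-1\end{pmatrix},\qquad
\alpha=\sqrt{4/27},\quad\beta=\sqrt{32/27}.
\]
Then $\det(sI-N)=(s-1)(s^2-1+\beta^2)+\alpha^2(s+1)=(s-\frac13)^3$. The matrix $K:=N-\frac13I$ satisfies $K^3=0$, and $K^2\ne0$ because $(K^2)_{13}=\alpha\beta$. Choose $\mu>0$ such that $\|(sI+N)\eta\|\ge\mu\|\eta\|$ for all $s\in[0,1]$ and all $\eta$.

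For $0<h\le1/6$, put $s_\pm:=\frac13\pm h$ and $R_\pm:=2\sqrt{1-s_\pm^2}\in[\sqrt3,2]$. Consider the direct sum of
\begin{itemize}
\item the block $\mathsf M(N)$, with $\frac12\mu^{-2}h^4I$ added to both $A$ and $B$;
\item the two blocks $\mathsf H\big(s_\pm^2,\ \mp(R_\pm+h^2/12),\ R_\pm\big)$.
\end{itemize}
Its matrix $T$ is $\diag(1,1,-1,1,1)$, so Lemma~\ref{lem:reduce} applies for every $n\ge5$. Let $p_h$ be its polynomial $p_{A,B}$. The polynomials $p_h$ are uniformly bounded on $\X$.

\emph{Step 2: $p_h$ is nonnegative.} Let $s\in[0,1]$. By \eqref{eq:M}, on the first block
\[
Q_s+\tfrac\delta2J\ge\mu^{-2}h^4\|\xi\|^2+\mu^2\|\eta\|^2+2\delta\,\xi^\tp\eta,
\]
so every $|\delta|\le h^2$ is admissible for it. By \eqref{eq:H}, such a $\delta$ is admissible for both scalar blocks if
\[
\psi_-:=\frac{h^2}{12}-\phi_{R_-}(s^2-s_-^2)\ \le\ \delta\ \le\ \phi_{R_+}(s^2-s_+^2)-\frac{h^2}{12}=:\psi_+ .
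\]
We have $\phi_R(v)\ge v^2/5$ for $|v|\le1$ and $R\le2$, and $s_+^2-s_-^2=4h/3$. Therefore
\[
\psi_+-\psi_-\ge\frac1{10}\Big(\frac{4h}3\Big)^2-\frac{h^2}6>0 .
\]
Also $\psi_-\le h^2$ and $\psi_+\ge-h^2$. Thus $[\psi_-,\psi_+]$ meets $[-h^2,h^2]$, and $p_h\ge0$ on $\X$ by Lemma~\ref{lem:pencil}.

\emph{Step 3: local expansion.} The vectors
\[
\zeta_\pm:=R_\pm^{-1/2}\big(\sqrt{2\mp R_\pm},\ \sqrt{2\pm R_\pm}\big)
\]
of the scalar blocks are zeros of $Q_s+\frac\delta2J$ at $s=s_\pm$, $\delta=\mp h^2/12$. They satisfy $J(\zeta_\pm)=\mp2$ and $\dot Q_s(\zeta_\pm)=4(s-s_\pm)/R_\pm$. Consequently
\[
Q_s(\zeta_\pm)=\frac2{R_\pm}(s-s_\pm)^2-\frac{h^2}{12}.
\]
Choose $e\in\R^3$ with $\|K^2e\|=1$. For small $(\sigma,w_+,w_-)$, set
\begin{gather*}
s=\tfrac13+\sigma,\qquad\xi=(K^2+\sigma K+\sigma^2I)e,\qquad
\eta=\frac{w_+^2-w_-^2}{2\|\xi\|^2}\,\xi,\\
z=(\xi+\eta,\ \xi-\eta)\oplus w_+\zeta_+\oplus w_-\zeta_- .
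\end{gather*}
Then $J(z)=0$, and $\Phi(h,\sigma,w_+,w_-):=\hat z$ is real analytic near $0\in\R^4$. Write $O_i$ for an analytic function vanishing to order at least $i$ there. We have $\|x\|^2=1+O_1$ and
\[
(sI-N)\xi=\sigma^3e,\qquad(sI+N)\xi=\tfrac23K^2e+O_1 .
\]
Hence $\dot Q_s(z)=O_3$, and \eqref{eq:pQ} and \eqref{eq:M} give
\begin{equation}\label{eq:quartic}
p_h\circ\Phi=\frac{h^4}{\mu^2}+\frac{(w_+^2-w_-^2)^2}9
+\sum_\pm w_\pm^2\Big(\frac{3(\sigma\mp h)^2}{2\sqrt2}-\frac{h^2}{12}\Big)+O_5 .
\end{equation}

\emph{Step 4: the limit is not a sum of squares.} At $h=1$, the quartic form in \eqref{eq:quartic} becomes
\[
P=\mu^{-2}+\tfrac19(w_+^2-w_-^2)^2+g_+(\sigma)w_+^2+g_-(\sigma)w_-^2,
\]
where $g_+(1)=g_-(-1)=-1/12$. Suppose $P=\sum_if_i^2$ with $\deg f_i\le2$. As $P(\sigma,0,0)$ is constant, so is each $f_i(\sigma,0,0)$. The part of $f_i$ that is quadratic in $(w_+,w_-)$ must vanish on the lines $w_+=\pm w_-$. Thus
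\[
f_i=a_i+\ell_{i,+}(\sigma)w_++\ell_{i,-}(\sigma)w_-+b_i(w_+^2-w_-^2)
\]
with constants $a_i,b_i$. Comparing coefficients of $w_\pm^2$ gives
\[
g_\pm(\sigma)=\sum_i\ell_{i,\pm}(\sigma)^2\pm2\sum_ia_ib_i .
\]
This implies $g_+(1)+g_-(-1)\ge0$, which is false.

\emph{Step 5: conclusion.} Let $\kappa_t:=\sup_h\eps_t(p_h)$, so that $E_t(n)\ge2\kappa_t$ by Lemma~\ref{lem:reduce}(ii). Suppose $\inf_{t\ge2}t^4\kappa_t=0$. Choose $t_j$ and $\eps_j>\kappa_{t_j}$ with $t_j^4\eps_j\to0$, and define $h_j$ by \eqref{eq:scale} with $d=2$. Then $q_j:=p_{h_j}+\eps_j\in\cQ_{2t_j}$ for large $j$. By \eqref{eq:quartic}, the hypotheses of Lemma~\ref{lem:rescale} hold with all weights equal to $1$ and with limit $P$. This contradicts Step~4.
\end{proof}

\subsection{A matching upper bound for all states}\label{sec:upper}

Theorem~\ref{thm:cube} applied directly to $p_{A,B}$ gives a constant that grows with $\|A\|$ and $\|B\|$. We first subtract a sum of squares that cancels the large part of the polynomial, in the manner of Fletcher's exact penalty function \cite{Fle70}.

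\begin{theorem}\label{thm:upper}
For every $n$ there is $C_n$ such that $E_t(n)\le C_n/t^4$ for all $t\ge2$. Hence $E_t(n)=\Theta(1/t^4)$ for each fixed $n\ge5$.
\end{theorem}

\begin{proof}
Let $T=I$ and $p=p_{A,B}\ge0$. By Lemma~\ref{lem:reduce}(iii), it suffices to bound $\eps_t(p)$ independently of $A$ and $B$. Since $\lambda_{\min}(A)+\lambda_{\min}(B)\ge0$, a shift $(A+\lambda I,B-\lambda I)$ lets us assume $A,B\succeq0$. Put
\begin{gather*}
\cA:=A\oplus B,\qquad\cG:=(\cA+4I)^{-1},\qquad g=(g_x,g_y):=(yy^*x,\ xx^*y),\\
D_x:=4x^*(A+4I)^{-1}x,\qquad D_y:=4y^*(B+4I)^{-1}y,\qquad D:=D_xD_y .
\end{gather*}
The polynomials $D_x$, $1-D_x$ and $x^*Ax-4(1-D_x)$ agree on $\X$ with positive semidefinite Hermitian forms, and likewise for $y$. Also $1-|x^*y|^2\in\cQ_4$ by Lagrange's identity. Using
\[
1-D=(1-D_x)+D_x(1-D_y)=(1-D_x)+(1-D_y)-(1-D_x)(1-D_y),
\]
we obtain
\begin{equation}\label{eq:easy}
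D,\quad1-D,\quad p+1,\quad p+4D-3\ \in\ \cQ_4 .
\end{equation}

\emph{Step 1: a bounded polynomial.} Let $z=(x,y)\in\X$, and let $d=(d_x,d_y)$ be tangent, that is, $\re x^*d_x=\re y^*d_y=0$. Write $z+d=(x',y')$ and
\[
\chi:=\frac{|x'^*y'|^2}{\|x'\|^2\|y'\|^2}\in[0,1].
\]
We claim that $\chi\ge|x^*y|^2+2\re g^*d-4\|d\|^2$. If $\|d\|>2$, the right side is negative. If $\|d\|\le2$, the claim follows from
\begin{gather*}
|x'^*y'|^2\ge|x^*y|^2+2\re g^*d-\|d\|^2,\\
|x'^*y'|^2-\chi\le(1+\|d_x\|^2)(1+\|d_y\|^2)-1\le2\|d\|^2 .
\end{gather*}
Since $\|x'\|,\|y'\|\ge1$, $\cA\succeq0$ and $p\ge0$, we also have $(z+d)^*\cA(z+d)\ge\chi$. Therefore
\begin{equation}\label{eq:descent}
p(z)+2\re(\cA z-g)^*d+d^*\cG^{-1}d\ge0 .
\end{equation}
Define $\lambda_x:=4D_x^{-1}\re x^*(A+4I)^{-1}(Ax-g_x)$, define $\lambda_y$ similarly, and put
\[
r:=\cA z-g-(\lambda_xx,\lambda_yy).
\]
The vector $d=-\cG r$ is tangent, and \eqref{eq:descent} gives $p\ge r^*\cG r$ on $\X$. We can write $Dr=D\cA z-b$, where $b$ is a polynomial vector of degree at most $7$. It is bounded on $\X$ by an absolute constant, because $|D_x\lambda_x|,|D_y\lambda_y|\le5$. Hence
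\begin{align*}
\tilde p&:=D^2p-(Dr)^*\cG(Dr)\\
&\phantom{:}=D^2\big(4z^*\cG\cA z-|x^*y|^2\big)+2D\re b^*\cG\cA z-b^*\cG b
\end{align*}
has degree at most $14$, is even in $x$ and in $y$, and is nonnegative on $\X$. As $\|\cG\cA\|\le1$ and $\|\cG\|\le1/4$, it is bounded on $\X$ by an absolute constant.

\emph{Step 2: passing through the hypercube.} Multiply the terms of $\tilde p$ by powers of $\|x\|^2$ and $\|y\|^2$ to obtain a form of bidegree $(14,14)$. This form is nonnegative on $\R^{4n}$, and is bounded on $[-1,1]^{4n}$ in terms of $n$ only. For each real coordinate $w_i$, the polynomial $1-w_i^2$ belongs to $\cQ_2$. Theorem~\ref{thm:cube} therefore gives $\tilde p+\eps\in\cQ_{2m}$ with $\eps:=C_nm^{-4}\le1$, for all $m$ above a threshold $m_n\ge7$. It follows that $D^2p+\eps\in\cQ_{2m}$.

\emph{Step 3: removing the multiplier.} Let $q:=p+2\eps$ and $Y:=1-(D^2+\eps)/2$. By \eqref{eq:easy}, $Y\in\cQ_8$ and
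\[
2(1-Y)q=(D^2p+\eps)+\eps(p+4D-3)+2\eps(1-D)^2+2\eps^2\in\cQ_{2m}.
\]
Now write
\[
q=(1+Y+\dots+Y^{m-1})(1-Y)q+Y^m(q+4D-3)+Y^m(3-4D).
\]
The first two terms lie in $\cQ_{10m}$. The last is a univariate polynomial of degree $2m+1$ in $D$. On $[0,1]$ it is negative only for $D>3/4$, so it is at least $-(23/32)^m$. By the Markov--Luk\'acs theorem and \eqref{eq:easy}, adding $(23/32)^m$ to it gives an element of $\cQ_{8m+4}$. Thus
\[
\eps_{5m}(p)\le2C_nm^{-4}+(23/32)^m\qquad(m\ge m_n).
\]
Take $m=\lfloor t/5\rfloor$ for large $t$, and use $\eps_t(p)\le1$ for the remaining orders.
\end{proof}

\subsection{A pair of states without finite convergence}\label{sec:fixed}

Theorem~\ref{thm:lower} leaves open the possibility that the hierarchy terminates for each individual pair. We now exclude it.

\begin{theorem}\label{thm:fixed}
There are real states $\rho,\nu\in\cD(\C^{13})$, of ranks $8$ and $6$, and a constant $c>0$ such that
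\[
W_2^2(\rho,\nu)-W_2^2(\rho,\nu)_t\ge c/t^8\qquad\text{for all }t\ge2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the blocks.} Consider the direct sum of the following blocks, numbered $0$ to $4$:
\[
\mathsf M(N)\ \text{with}\ N=\begin{pmatrix}\sqrt3&2\\0&\sqrt3\end{pmatrix},\quad
\mathsf H(3,-4,4),\quad\mathsf S(2),\quad\mathsf S(4),\quad\mathsf H(15,12,8).
\]
Let $p=p_{A,B}$ be its polynomial. Here $k=8$ and $l=6$. The norm $\|T\|=4$ is attained only on block $4$, so Lemma~\ref{lem:reduce} applies with $n=13$.

For $s\ge0$ and $v=s^2-3$, put
\[
\delta_*(v):=\phi_4(v)\ \text{ if }v\le0,\qquad\delta_*(v):=\phi_8(v)\ \text{ if }v\ge0 .
\]
Then $0\le\phi_8(v)\le\delta_*(v)\le\phi_4(v)\le|v|$. We check that $\delta_*$ is admissible for each block.
\begin{itemize}
\item Block $0$. The case $v=0$ is clear from \eqref{eq:M}. For $v\ne0$, \eqref{eq:M} shows that $\delta$ is admissible when $|\delta|$ is at most the smallest singular value of
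\[
(sI+N)(sI-N)^\tp=\begin{pmatrix}v-4&2(s-\sqrt3)\\-2(s+\sqrt3)&v\end{pmatrix}.
\]
This matrix has determinant $v^2$ and squared Frobenius norm $2v^2+64$. Its singular values are thus $\sqrt{v^2+16}\pm4$, and the smaller one is $\phi_4(v)$.
\item Block $1$. By \eqref{eq:H}, the admissible interval is $[-8-\phi_4(v),\,\phi_4(v)]$.
\item Blocks $2$ and $3$. The number $\delta_*$ lies between $-v$ and $\phi_4(v)$, and also between $-v$ and $\phi_8(v)$. Apply \eqref{eq:S}.
\item Block $4$. The upper endpoint in \eqref{eq:H} is at least $12+|v-12|\ge|v|$. The lower endpoint is $4-\phi_8(12-v)$. It is at most $\phi_8(v)$, because $\phi_8$ is convex and $\phi_8(6)=2$.
\end{itemize}
By Lemma~\ref{lem:pencil}, $p\ge0$ on $\X$.

\emph{Step 2: the states.} Let $z_0$ be the vector $((1,0),(1,0))$ of block $0$. Let $z_2$ and $z_3$ be the vector $((1,0),1)$ of block $2$ and block $3$, respectively. Put
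\begin{align*}
z_-&:=\big((21,-3\sqrt3),(24,-4\sqrt3)\big)\oplus(2\sqrt3,8)\oplus\big((12\sqrt2,-4\sqrt3),8\sqrt2\big)\oplus0\oplus0,\\
z_+&:=0\oplus0\oplus0\oplus\big((\sqrt3,1),3\big)\oplus(3,2).
\end{align*}
Substitution gives the following values.
\[
\begin{array}{c|ccc}
&\|x\|^2=\|y\|^2&x^\tp Ty&x^\tp Ax+y^\tp By\\\hline
z_0,\ z_2,\ z_3&1&\sqrt3&3\\
z_-&816&544\sqrt3&1088\\
z_+&13&39&117
\end{array}
\]
Let $\Gamma$ be the group generated by the sign changes $(x,y)\mapsto(-x,-y)$ on single blocks. It leaves $p$ invariant. Let $Z\subset\X_\R$ be the union of the $\Gamma$-orbits of the normalizations of
\[
z_0,\quad z_2,\quad z_3,\quad z_0+z_2+z_3,\quad z_-,\quad z_+ .
\]
By the table, $p$ vanishes on $Z$. Define
\[
\rho_0:=\frac1{|Z|}\sum_{(x,y)\in Z}xx^\tp,\qquad\nu_0:=\frac1{|Z|}\sum_{(x,y)\in Z}yy^\tp .
\]
The uniform measure on $Z$ is a plan and $p\ge0$, so $G(\rho_0,\nu_0)=\Tr A\rho_0+\Tr B\nu_0$. The $x$-parts of $Z$ span $\R^8$ and the $y$-parts span $\R^6$, since sign changes isolate the block components. The states $\rho,\nu$ are the images of $\rho_0,\nu_0$ under the isometries of Lemma~\ref{lem:reduce}(i). It remains to prove that $G_t-G\ge c/t^8$ at $(\rho_0,\nu_0)$.

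\emph{Step 3: local expansion.} Give the variables $(v,w_1,w_2,w_3)$ the weights $(2,2,1,1)$. Write $O_i$ for an analytic function whose Taylor terms all have weight at least $i$. Let $s=\sqrt{3+v}$ and $\sigma=s-\sqrt3=v/(2\sqrt3)+O_4$. The vector $\zeta:=(1,\sqrt3)$ of block $1$ has $J(\zeta)=-2$ and $Q_s(\zeta)=2\sigma^2$. On blocks $1$ to $4$, put
\[
z':=w_1\zeta\oplus w_2\zeta_2(s)\oplus w_3\zeta_4(s)\oplus0 .
\]
Then set
\[
\xi:=(1,\sigma/2),\qquad\eta:=-\frac{J(z')}{4\|\xi\|^2}\,\xi,\qquad z:=(\xi+\eta,\ \xi-\eta)\oplus z' .
\]
We have $J(z)=0$, so $\Phi(v,w):=\hat z$ is a real analytic map to $\X_\R$ with $\Phi(0)=z_0$. By \eqref{eq:Sexp},
\[
J(z')=-(2w_1^2+v\omega)+O_5,\qquad\omega:=w_2^2+w_3^2 .
\]
Moreover $(sI-N)\xi=(0,\sigma^2/2)$ and $(sI+N)\xi=(2\sqrt3,0)+O_2$. Together with \eqref{eq:M} and \eqref{eq:Sexp}, this gives $\dot Q_s(z)=O_6$. Formula \eqref{eq:pQ} now yields $p\circ\Phi=P+O_9$, where
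\begin{equation}\label{eq:octic}
P:=\frac34\big(2w_1^2+v\omega\big)^2+\frac{v^4}{576}+\frac{v^2w_1^2}6+v^3\Big(\frac{w_2^2}{16}+\frac{w_3^2}{32}\Big).
\end{equation}

\emph{Step 4: $P$ is not a sum of squares.} Suppose $P=\sum_if_i^2$. All terms of $P$ have weight $8$, so all terms of $f_i$ have weight $4$. Since $P=3w_1^4$ when $v=0$, each $f_i$ reduces to a constant multiple of $w_1^2$ when $v=0$. Thus
\[
f_i=v\,q_i(w_2,w_3)+a_iv^2+b_ivw_1+\gamma_iw_1^2
\]
with quadratic forms $q_i$. Regard both sides as polynomials in $(v,w_1)$. The coefficients of $v^2$, $vw_1^2$ and $w_1^4$ give
\[
\sum_iq_i^2=\tfrac34\omega^2,\qquad2\sum_i\gamma_iq_i=3\omega,\qquad\sum_i\gamma_i^2=3 .
\]
Hence $\sum_i(q_i-\gamma_i\omega/2)^2=0$, and each $q_i$ is a multiple of $\omega$. So is the coefficient $2\sum_ia_iq_i$ of $v^3$, in contradiction with \eqref{eq:octic}.

\emph{Step 5: nearly optimal certificates are close to $p$.} Let $\mathcal E$ be the finite-dimensional space of functions $f=x^\tp A'x+y^\tp B'y$ on $\X_\R$, with $A',B'$ real symmetric, and fix a norm on it.

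Suppose that $f\in\mathcal E$ and its gradient on $\X_\R$ vanish on $Z$. At each $(x,y)\in Z$ we then have $A'x=\lambda x$ and $B'y=-\lambda y$ for some $\lambda$. Two points whose $x$-parts are not orthogonal have the same $\lambda$. This links the orbit of $z_-$ to $z_2$, the orbit of $z_+$ to $z_3$, and the orbit of $z_0+z_2+z_3$ to each of $\pm z_0,\pm z_2,\pm z_3$. So $\lambda$ is constant on $Z$. By the spanning property, $A'=\lambda I$ and $B'=-\lambda I$, that is, $f=0$. Consequently
\begin{equation}\label{eq:norm}
\|f\|\le C\max_{z\in Z}\big(|f(z)|+\|\nabla f(z)\|\big)\qquad(f\in\mathcal E).
\end{equation}

Now let $G_t-G<\eps$, with $\eps$ small. By \eqref{eq:dual} there is a polynomial $q=p_{\tilde A,\tilde B}\in\cQ_{2t}$ whose mean over $Z$ is less than $\eps$. After averaging over $\Gamma$, the matrices $\tilde A,\tilde B$ are block diagonal. On $\X_\R$ we have $q=p+f$ with $f\in\mathcal E$. At points of $Z$, both $p$ and $\nabla p$ vanish, so $0\le f\le|Z|\eps$ and $\nabla f=\nabla q$ there. Since $q\ge0$, Taylor's formula along geodesics gives $\|\nabla q\|^2\le2q\max_{\X_\R}\|\nabla^2q\|$. By \eqref{eq:norm},
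\[
\|f\|\le C\big(\eps+\sqrt{\eps(1+\|f\|)}\big),\qquad\text{hence}\qquad\|f\|\le C\sqrt\eps .
\]
These constants do not depend on $t$.

The function $f\circ\Phi$ is even in each $w_i$. Therefore
\[
f\circ\Phi=f(z_0)+\ell_0v+\ell_2w_2^2+\ell_3w_3^2+\sqrt\eps\,O_4,
\]
with a remainder that is uniform in $f$, as $\mathcal E$ has finite dimension. Since $f$ is block diagonal,
\[
f(\Phi(0,0,w_2,w_3))=\frac{f(z_0)+3w_2^2f(z_2)+3w_3^2f(z_3)}{1+3\omega}.
\]
Thus $f(z_0)$, $\ell_2$ and $\ell_3$ are $O(\eps)$. Next, for small $v$,
\[
0\le q(\Phi(v,0))\le\ell_0v+C\big(v^4+\eps+\sqrt\eps\,v^2\big).
\]
Taking $v=\pm\eps^{1/4}$ gives $|\ell_0|\le C\eps^{3/4}$. For each fixed $(v,w)$ and small real $\lambda$, we conclude that
\begin{equation}\label{eq:pert}
\big|f\big(\Phi(\lambda\cdot(v,w))\big)\big|\le C\big(\eps+\eps^{3/4}\lambda^2+\eps^{1/2}\lambda^4\big).
\end{equation}

\emph{Step 6: conclusion.} Suppose $\inf_{t\ge2}t^8(G_t-G)=0$. Choose $t_j$ and $\eps_j>G_{t_j}-G$ with $t_j^8\eps_j\to0$, and define $h_j$ by \eqref{eq:scale} with $d=4$. Step~5 provides $q_j\in\cQ_{2t_j}$, uniformly bounded on $\X_\R$. Since $\eps_j=o(h_j^8)$, the right side of \eqref{eq:pert} is $o(1)\,(h_j+|\lambda|)^8$. By Step~3, Lemma~\ref{lem:rescale} applies with limit $P$. This contradicts Step~4.
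\end{proof}

\section{Concluding remarks and perspectives}\label{sec:persp}

Theorems~\ref{thm:lower} and~\ref{thm:upper} answer the question of \cite{CM25} on the rate, in the worst case and for each fixed $n\ge5$. The exponent $2$ improves to $4$, and no method of analysis, including a de Finetti theorem, can improve it further. The order needed to guarantee accuracy $\eps$ on $W_2^2$ for all states is therefore $\Theta(\eps^{-1/4})$.

For the pair of Theorem~\ref{thm:fixed}, no optimal functional of any order agrees in degree $4$ with a measure on $\X$, since otherwise the relaxation would be exact. No variant of the flat extension condition that certifies exactness can ever hold for this pair.

\paragraph{Perspectives.}
For $n=2$ the hierarchy is exact at order $2$. Indeed, $L(xx^*\otimes yy^*)$ is then a two-qubit state with positive partial transpose, and is therefore separable \cite{HHH96}. Our lower bounds do not cover $n=3$ and $n=4$. For a fixed pair of states, Theorems~\ref{thm:upper} and~\ref{thm:fixed} place the slowest possible exponent between $4$ and $8$, and we do not know its value. We also leave open whether the states in Theorem~\ref{thm:fixed} can be taken positive definite.

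\begin{thebibliography}{BGH+26}

\bibitem[Bea25]{Bea25}
Emily Beatty.
\newblock Wasserstein distances on quantum structures: an overview.
\newblock arXiv:2506.09794, 2025.

\bibitem[BF26]{BF26}
Emily Beatty and Daniel Stilck Fran\c{c}a.
\newblock Order $p$ quantum Wasserstein distances from couplings.
\newblock {\em Annales Henri Poincar\'e}, 27:787--845, 2026.

\bibitem[BGH+26]{BGH26}
Alexander Taveira Blomenhofer, Sander Gribling, Didier Henrion, Milan Korda, Poornendu Kumar, Victor Magron, Lucas Slot, Luis Felipe Vargas, and Juan Vera.
\newblock Optimal degree bounds for sum-of-squares representations.
\newblock arXiv:2610.24638, 2026.

\bibitem[BKS26]{BKS26}
Lorenzo Baldi, Khazhgali Kozhasov, and Lucas Slot.
\newblock Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations.
\newblock arXiv:2612.39852, 2026.

\bibitem[BS24]{BS24}
Lorenzo Baldi and Lucas Slot.
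\newblock Degree bounds for Putinar's Positivstellensatz on the hypercube.
\newblock {\em SIAM Journal on Applied Algebra and Geometry}, 8(1):1--25, 2024.

\bibitem[CL77]{CL77}
Man-Duen Choi and Tsit-Yuen Lam.
\newblock Extremal positive semidefinite forms.
\newblock {\em Mathematische Annalen}, 231:1--18, 1977.

\bibitem[CM25]{CM25}
Saroj Prasad Chhatoi and Victor Magron.
\newblock Approximating the order 2 quantum Wasserstein distance using the moment-SOS hierarchy.
\newblock arXiv:2506.20006, 2025.

\bibitem[FF21]{FF21}
Kun Fang and Hamza Fawzi.
\newblock The sum-of-squares hierarchy on the sphere and applications in quantum information theory.
\newblock {\em Mathematical Programming}, 190:331--360, 2021.

\bibitem[Fle70]{Fle70}
Roger Fletcher.
\newblock A class of methods for nonlinear programming with termination and convergence properties.
\newblock In {\em Integer and Nonlinear Programming}. North-Holland, 1970.

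\bibitem[HHH96]{HHH96}
Micha{\l} Horodecki, Pawe{\l} Horodecki, and Ryszard Horodecki.
\newblock Separability of mixed states: necessary and sufficient conditions.
\newblock {\em Physics Letters A}, 223:1--8, 1996.

\bibitem[Las01]{Las01}
Jean B. Lasserre.
\newblock Global optimization with polynomials and the problem of moments.
\newblock {\em SIAM Journal on Optimization}, 11(3):796--817, 2001.

\bibitem[Mag25]{Mag25}
Victor Magron.
\newblock Convergence rates for polynomial optimization on set products.
\newblock arXiv:2505.18580, 2025.

\bibitem[Mil26]{Mil26}
Tomasz Miller.
\newblock Metricity of separable quantum optimal transport with the Hilbert--Schmidt cost.
\newblock arXiv:2609.03769, 2026.

\bibitem[Sch00]{Sch00}
Claus Scheiderer.
\newblock Sums of squares of regular functions on real algebraic varieties.
\newblock {\em Transactions of the American Mathematical Society}, 352(3):1039--1069, 2000.

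\bibitem[Ste96]{Ste96}
Gilbert Stengle.
\newblock Complexity estimates for the Schm\"udgen Positivstellensatz.
\newblock {\em Journal of Complexity}, 12(2):167--174, 1996.

\bibitem[TP25]{TP25}
G\'eza T\'oth and J\'ozsef Pitrik.
\newblock Quantum Wasserstein distance and its relation to several types of fidelities.
\newblock arXiv:2506.14523, 2025.

\end{thebibliography}

\end{document}
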